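# A Short Proof of the SOLAR Ranking Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theoretical result of Wang, Wan, Zhang and Hoi bounds the cumulative NDCG and MAP of two online ranking algorithms, SOLAR-I and SOLAR-II. Its proof imports the theory of essential loss and a separate analysis of each algorithm. We derive both bounds, with the published constants, from one adjacent swap in a list and one expansion of a square. Two qualifications are needed, and counterexamples show that the statements are false without qualification. The SOLAR-II bound requires its parameter to satisfy $\gamma\ge2$. Also, the bounds hold for lists fitted to the online pairwise predictions, but can fail for the lists displayed at the start of each query. We give a replacement bound for the latter.

## 1 Introduction

Online learning to rank updates a scoring model as relevance judgments arrive. The SOLAR framework [12] makes one update per pair of documents, using a first-order rule (SOLAR-I) or a second-order rule (SOLAR-II). Its main guarantee, given in Theorems 2 and 4 of [12], bounds the average NDCG and MAP in terms of the loss of any fixed linear model.

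The published argument has three separate parts. The ranking measures are related to pairwise losses through the essential loss of [5]. SOLAR-I is treated by the passive-aggressive analysis of [7]. SOLAR-II is treated by two lemmas and a theorem of [8], followed by a further chain of estimates, one of which goes in the wrong direction.

This paper makes three contributions: (i) it replaces the essential loss by a one-paragraph sorting argument; (ii) it obtains the bounds for both algorithms from a single inequality, using no result from the learning literature; and (iii) it identifies where the published statements fail. Our theorems are numbered to match [12], and they compare as follows.

| Statement in [12] | Status |
|---|---|
| Theorem 1 (SOLAR-I, loss) | Proved as printed. |
| Theorem 2 (SOLAR-I, NDCG and MAP) | Proved with the printed constants for every $C>0$. |
| Theorem 3 (SOLAR-II, loss) | False for every $\gamma>0$. We prove a corrected version. |
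| Theorem 4 (SOLAR-II, NDCG and MAP) | Proved with the printed constants for $\gamma\ge2$. False for every $\gamma<2$. |

The experiments of [12] use $\gamma\ge10^3$. In Theorems 2 and 4, the evaluated lists are those specified in Section 3.1.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the analysis, with two short proofs placed in the appendices. Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Related Work

Our ingredients have precedents in both learning to rank and online learning.

### 2.1 Learning to Rank

Chen et al. [5] model ranking as a sequence of classification tasks and place the resulting essential loss between the ranking error and the pairwise loss. We count inversions directly. The closest argument is that of Pu, Lian and Chen [10], who compare NDCG with AUC for binary labels through the largest difference between discounts. Fitting a list to pairwise predictions was studied by Cohen, Schapire and Singer [6], and the loss of a factor of two in such a reduction is familiar from Balcan et al. [2]. Chaudhuri and Tewari [4] prove cumulative NDCG and average precision bounds for other, perceptron-like algorithms.

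### 2.2 Online Learning

SOLAR-I is PA-II [7] applied to feature differences, and Theorem 1 is the PA-II loss bound. For that theorem alone, our computation is a rearrangement of the one in [7]. The saving is that the square discarded in that computation is exactly the term needed for the second-order case.

SOLAR-II is AROW [8], and inequality (7) below is the AROW mistake bound. Orabona, Crammer and Cesa-Bianchi [9] unify first-order and second-order analyses through Fenchel conjugates of time-varying regularizers. Our proof needs neither duality nor a formula for the final weight vector. Its intermediate inequality (10) is one half of the ridge regression identity, implicit in [1] and explicit in [13]. The link between AROW and recursive least squares is discussed in [11], and the use of ridge regression for mistake bounds goes back to the second-order Perceptron [3].

## 3 SOLAR: Online Learning to Rank

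### 3.1 Problem Formulation

There are $Q$ queries. The documents of query $i$ have grades in $\{0,\dots,g\}$, and $m_i\ge1$ of them are *relevant*, that is, of positive grade. Let $G(l)=2^l-1$ and $D(r)=1/\log_2(1+r)$. If a list has grade $l_r$ at position $r$ and relevant documents at positions $r_1<\dots<r_{m_i}$, then

$$\mathrm{NDCG}_i=\frac1{Z_i}\sum_r G(l_r)D(r),\qquad \mathrm{MAP}_i=\frac1{m_i}\sum_{j=1}^{m_i}\frac{j}{r_j}.$$

Here $Z_i$ is the value of the first sum on an *ideal* list, one sorted by decreasing grade. We write $X$ for either measure and set $X=\frac1Q\sum_iX_i$. The constants of [12] depend on the query, so for several queries we take their maxima:

$$\gamma_{\mathrm{NDCG}}=\max_i\frac{G(g)D(1)}{Z_i},\qquad \gamma_{\mathrm{MAP}}=\max_i\frac1{m_i}.$$

The $T_i$ training instances of query $i$ are its pairs of documents with different grades, in any order. Let $T=\sum_iT_i\ge1$. At step $t$, let $z_t\in\mathbb R^n$ be the feature vector of the better document minus that of the worse. Put

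$$\ell_t(v)=\max(0,1-v\cdot z_t),\qquad \ell_t=\ell_t(w_t),\qquad R=\max_t\|z_t\|,$$

where $w_t$ is the current model. The model predicts the order of the pair by comparing scores, with ties broken arbitrarily. Let $M$ be the number of wrong predictions. Each wrong prediction has $\ell_t\ge1$.

In [12], the measures are evaluated on the list produced by the pairwise ranking function. This needs an interpretation, because that function changes within a query. **We evaluate any list that contradicts as few as possible of the predictions made on the query.** When the predictions come from one fixed model, as in Lemma 4.1 of [12], sorting by that model gives such a list. In general the list depends on feedback received during the query. Algorithm 1 of [12] also displays a list before that feedback, and we treat this list in Section 5.2.

### 3.2 First-order SOLAR Algorithm

Both algorithms start from $w_1=0$, $\Sigma_1=I$, have a parameter $\gamma>0$, and update by

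$$w_{t+1}=w_t+\alpha_t\Sigma_tz_t,\qquad \alpha_t=\frac{\ell_t}{\chi_t+\gamma},\qquad \chi_t=z_t^\top\Sigma_tz_t. \tag{1}$$

SOLAR-I with penalty $C>0$ has $\gamma=1/(2C)$ and keeps $\Sigma_t=I$.

### 3.3 Second-order SOLAR Algorithm

Let $\mathcal A=\{t:\ell_t>0\}$. At each $t\in\mathcal A$, SOLAR-II also sets $\Sigma_{t+1}=\Sigma_t-\Sigma_tz_tz_t^\top\Sigma_t/(\chi_t+\gamma)$. At other steps nothing changes. This is the convention of [8], on which the analysis in [12] relies. Direct multiplication shows that

$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+z_tz_t^\top/\gamma\qquad(t\in\mathcal A). \tag{2}$$

In particular, $0\prec\Sigma_t\preceq I$.

## 4 Theoretical Analysis

We first reduce both measures to the number of mistakes. An *inversion* of a list is a pair in which the document of lower grade comes first.

**Lemma 4.1.** *A list for query $i$ with $J$ inversions has $X_i\ge1-\gamma_XJ/2$. Consequently,*

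$$X\ge1-\gamma_XM/Q. \tag{3}$$

*Proof.* A list that is not ideal has an inversion at adjacent positions $r,r+1$. Swapping these two documents removes exactly one inversion. The swap raises $\mathrm{NDCG}_i$ by at most $G(g)(D(r)-D(r+1))/Z_i\le\gamma_{\mathrm{NDCG}}/2$, since $D$ is positive and decreasing with $D(1)=1$ and $D(3)=1/2$. It either leaves $\mathrm{MAP}_i$ unchanged or raises it by $j/(m_ir(r+1))\le\gamma_{\mathrm{MAP}}/2$ for some $j\le r$. After $J$ swaps both measures equal 1, which proves the first claim.

Suppose $M_i$ predictions on query $i$ are wrong. An ideal list contradicts exactly these, so the evaluated list contradicts at most $M_i$ predictions. Each of its inversions is a pair whose prediction is wrong or contradicted. Hence $J\le2M_i$, and averaging gives (3). ∎

The next lemma serves both algorithms. Write $\|x\|_t^2=x^\top\Sigma_t^{-1}x$.

**Lemma 4.2.** *For every step $t$, vector $v$ and real number $p\ge1-v\cdot z_t$,*

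$$\alpha_t\ell_t+\|v-w_{t+1}\|_t^2+\frac{(p-\gamma\alpha_t)^2}{\gamma}\ \le\ \|v-w_t\|_t^2+\frac{p^2}{\gamma}. \tag{4}$$

*Proof.* If $\ell_t=0$, the two sides agree. Otherwise $z_t\cdot(v-w_t)\ge\ell_t-p$. Since $\alpha_t\chi_t=\ell_t-\gamma\alpha_t$, expanding the square gives

$$\|v-w_t\|_t^2-\|v-w_{t+1}\|_t^2=2\alpha_tz_t\cdot(v-w_t)-\alpha_t^2\chi_t\ \ge\ \alpha_t\ell_t-2\alpha_tp+\gamma\alpha_t^2,$$

which is (4). ∎

For SOLAR-I we discard the third term of (4). For SOLAR-II, with $p=1-v\cdot z_t$, that term is exactly the cost of passing from $\|\cdot\|_t$ to $\|\cdot\|_{t+1}$. In both cases the inequality telescopes.

**Theorem 1.** *For every $C>0$ and every $u$, SOLAR-I satisfies*

$$\sum_t\ell_t^2\le B_1(u):=\Big(R^2+\frac1{2C}\Big)\Big(\|u\|^2+2C\sum_t\ell_t(u)^2\Big).$$

Appendix A carries out the summation. The ranking bound follows at once.

**Theorem 2.** *For every $C>0$ and every $u$, SOLAR-I satisfies*

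$$\mathrm{NDCG}\ge1-\frac{\gamma_{\mathrm{NDCG}}}{Q}B_1(u),\qquad \mathrm{MAP}\ge1-\frac{\gamma_{\mathrm{MAP}}}{Q}B_1(u).$$

*Proof.* Use $M\le\sum_t\ell_t^2\le B_1(u)$ in (3). ∎

For SOLAR-II, let $N=|\mathcal A|$ be the number of updates, and let $U=N-M$ count the updates made without a mistake. Let $K$ and $k$ be the largest and smallest values of $\chi_t$ on $\mathcal A$, and let $\Sigma$ be the final covariance matrix. For $u\ne0$, put

$$L=\sum_t\ell_t(u),\qquad V=\gamma\|u\|^2+\sum_{t\in\mathcal A}(u\cdot z_t)^2,\qquad \Lambda=\log\det\Sigma^{-1},\qquad a=\sqrt{V(\Lambda+U)}.$$

By (2), $V=\gamma u^\top\Sigma^{-1}u$, and $a$ is the quantity so named in [12]. The expression in Theorems 3 and 4 of [12] is

$$\begin{aligned}B_2(u)&:=\frac{K+\gamma}{k+\gamma}(a+L)+(K+\gamma)\Big(\Lambda-\frac{a^2}{\gamma^2u^\top\Sigma^{-1}u}\Big)\\&=\frac{K+\gamma}{\gamma}\Big(\frac{\gamma(a+L)}{k+\gamma}+(\gamma-1)\Lambda-U\Big).\end{aligned} \tag{5}$$

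Each update (2) multiplies $\det\Sigma_t^{-1}$ by $1+\chi_t/\gamma$. Since $1/(1+x)\ge1-\log(1+x)$ for $x\ge0$, every subset $\mathcal S\subseteq\mathcal A$ satisfies

$$\sum_{t\in\mathcal S}\frac{\gamma}{\chi_t+\gamma}\ge|\mathcal S|-\Lambda. \tag{6}$$

**Theorem 3.** *For every $\gamma>0$ and every $u\neq0$, with $P=\max(0,N-L)$, SOLAR-II satisfies*

$$N\le a+L, \tag{7}$$

$$\sum_t\ell_t^2\le\frac{K+\gamma}{\gamma}\Big(N-\frac{P^2}{V}\Big). \tag{8}$$

The proof is in Appendix B. Only (7) is needed for the ranking bound.

**Theorem 4.** *For every $\gamma\ge2$ and every $u\ne0$, SOLAR-II satisfies*

$$\mathrm{NDCG}\ge1-\frac{\gamma_{\mathrm{NDCG}}}{Q}B_2(u),\qquad \mathrm{MAP}\ge1-\frac{\gamma_{\mathrm{MAP}}}{Q}B_2(u).$$

*Proof.* By (7), and by (6) with $\mathcal S=\mathcal A$,

$$\frac{\gamma(a+L)}{k+\gamma}\ge\frac{\gamma N}{k+\gamma}\ge N-\Lambda. \tag{9}$$

Thus (5) gives $B_2(u)\ge\frac{K+\gamma}{\gamma}\big(M+(\gamma-2)\Lambda\big)\ge M$. Now apply (3). ∎

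## 5 Counterexamples

This section explains the two qualifications. The proofs of Theorems 1–4 do not depend on it.

### 5.1 The Range of the Parameter

Theorem 3 of [12] asserts that $\sum_t\ell_t^2\le B_2(u)$. Its proof bounds $-(N-\sum_{t\in\mathcal A}\ell_t(u))^2$ from above by $-a^2$, which uses the mistake bound in the wrong direction. For $\gamma\ge1$, (8) and (9) show that the assertion becomes true if $a^2$ is replaced by $P^2$ in the first line of (5). As printed, it is false.

**Proposition 1.** *For each $\gamma>0$, the inequality $\sum_t\ell_t^2\le B_2(u)$ can fail. For each $0<\gamma<2$, one can have $B_2(u)<0$, so the bounds of Theorem 4 fail whichever lists are evaluated.*

*Proof.* Fix $x>0$. Take $T$ queries, each having one relevant document with feature vector $z_t\in\mathbb R^2$ and one irrelevant document with feature vector $0$. Choose $z_t$ on the ellipse $z^\top\Sigma_tz=\gamma x$, subject to $0<w_t\cdot z_t\le1/2$ when $t\ge2$. This is possible by induction. Indeed, (1) gives $w_t\cdot z_{t-1}>0$, so $w_t\ne0$, and then $w_t\cdot z$ takes every sufficiently small positive value on the ellipse.

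We now have $N=T$, $U\ge T-1$, $K=k=\gamma x$, $\Lambda=T\log(1+x)$ and $\sum_t\ell_t^2\ge T/4$. As $u\to0$, we have $a\to0$ and $L\to T$. Hence (5) gives

$$\lim_{u\to0}B_2(u)\le1+x+Th(x),$$

where

$$h(x)=(\gamma-1)(1+x)\log(1+x)-x=(\gamma-2)x+O(x^2).$$

Choose $x$ so small that $h(x)<1/4$, and also $h(x)<0$ if $\gamma<2$. Then take $T$ large and $u\ne0$ small. ∎

### 5.2 Displayed Lists

The *displayed list* of a query is sorted by the model held when that query arrives. The losses $\ell_t$ are incurred by later models, a difference that the argument of [12] does not address.

**Proposition 2.** *For displayed lists, the bounds of Theorems 2 and 4 can fail for every value of $C$ and $\gamma$, respectively.*

*Proof.* Take two queries with binary grades, each having $m$ relevant and $m^2$ irrelevant documents. Irrelevant documents have feature vector $0$. Relevant documents have feature vector $(1,0)$ in the first query and $(-1,1)$ in the second.

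After the first query, either algorithm holds a model $(c,0)$ with $c>0$. The second displayed list therefore puts all irrelevant documents first, so

$$\mathrm{MAP}_2\le\frac1{m+1},\qquad \mathrm{NDCG}_2\le\frac{\log(1+m)}{\log(2+m^2)}.$$

Both averages are at most $3/4+o(1)$ as $m\to\infty$.

The model $u=(1,2)$ has $u\cdot z_t=1$ at every step, so $B_1(u)=5(2+1/(2C))$. For SOLAR-II, (10) and (11) of Appendix B with $v=u$ give $M\le5\gamma+\Lambda$. Since $V=5\gamma+N$, we get $a\le(V+\Lambda+U)/2\le U+5\gamma+\Lambda$. As $K\le2$ and $L=0$, (5) yields $B_2(u)\le(2+\gamma)(5+\Lambda)$. Finally, $\Lambda\le2\log(1+4m^3/\gamma)$ and $\gamma_X\le\log_2(1+m)/m$. All the claimed lower bounds are therefore at least $1-o(1)$. ∎

A bound for displayed lists must account for the movement of the model within a query.

**Proposition 3.** *Let $\rho=1+(\max_iT_i-1)R^2/\gamma$. For either algorithm, the displayed lists satisfy*

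$$X\ge1-\frac{\gamma_X\rho^2}{2Q}\sum_t\ell_t^2.$$

*In particular, Theorem 2 holds unchanged for displayed lists whenever $\rho\le\sqrt2$.*

*Proof.* Let query $i$ start at step $s$. Since $\alpha_j\le\ell_j/\gamma$ and $|z_t^\top\Sigma_jz_j|\le R^2$, each step $t$ of the query satisfies

$$\ell_t(w_s)\le\ell_t+\frac{R^2}{\gamma}\sum_{s\le j<t}\ell_j.$$

As a vector indexed by $t$, the last sum is a sum of $T_i-1$ truncated shifts of $(\ell_t)$. The triangle inequality therefore gives $\sum_t\ell_t(w_s)^2\le\rho^2\sum_t\ell_t^2$, with both sums over the query. Each inversion of the displayed list contributes at least 1 to the left side. Apply the first claim of Lemma 4.1 and average over the queries. The last assertion follows from Theorem 1. ∎

## 6 Conclusions and Future Work

The ranking bounds for both SOLAR algorithms follow from a count of adjacent swaps and the single inequality (4). For lists fitted to the online predictions, the published constants hold for every $C>0$ and exactly for $\gamma\ge2$. For displayed lists, we have not determined the best dependence on the number of pairs per query, and the factor $\rho^2$ in Proposition 3 may be improvable.

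## Appendix A: Proof of Theorem 1

*Proof.* In (4), take $v=u$ and $p=\ell_t(u)$, discard the third term, and sum over $t$. All the norms are Euclidean and $w_1=0$, so

$$\sum_t\alpha_t\ell_t\le\|u\|^2+\frac1\gamma\sum_t\ell_t(u)^2.$$

Now use $\ell_t^2\le(R^2+\gamma)\alpha_t\ell_t$ and $\gamma=1/(2C)$. ∎

## Appendix B: Proof of Theorem 3

*Proof.* For $t\in\mathcal A$, take $p=1-v\cdot z_t$ in (4). By (1), $1-w_{t+1}\cdot z_t=\gamma\alpha_t$, so $p-\gamma\alpha_t=(w_{t+1}-v)\cdot z_t$. By (2), the second and third terms of (4) therefore add up to $\|v-w_{t+1}\|_{t+1}^2$. Nothing changes outside $\mathcal A$, so summing gives, for every $v$,

$$\gamma\sum_t\alpha_t\ell_t\le\gamma\|v\|^2+\sum_{t\in\mathcal A}(1-v\cdot z_t)^2. \tag{10}$$

Take $v=cu$ with $c=P/V\ge0$. Since $\sum_{t\in\mathcal A}u\cdot z_t\ge N-L$, the right side is at most

$$N-2c(N-L)+c^2V=N-P^2/V.$$

Together with $\ell_t^2\le(K+\gamma)\alpha_t\ell_t$, this proves (8). Each mistake has $\ell_t\ge1$, so (6), applied to the set of mistakes, gives

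$$\gamma\sum_t\alpha_t\ell_t\ge M-\Lambda. \tag{11}$$

Hence $P^2\le V(N-M+\Lambda)=a^2$, which proves (7). ∎

## References

[1] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

[2] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72:139–153, 2008.

[3] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM J. Comput.*, 34(3):640–668, 2005.

[4] S. Chaudhuri and A. Tewari. Perceptron like algorithms for online learning to rank. arXiv:1508.00842, 2015.

[5] W. Chen, T.-Y. Liu, Y. Lan, Z. Ma, and H. Li. Ranking measures and loss functions in learning to rank. In *NIPS*, pages 315–323, 2009.

[6] W. W. Cohen, R. E. Schapire, and Y. Singer. Learning to order things. *J. Artif. Intell. Res.*, 10:243–270, 1999.

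[7] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *J. Mach. Learn. Res.*, 7:551–585, 2006.

[8] K. Crammer, A. Kulesza, and M. Dredze. Adaptive regularization of weight vectors. In *NIPS*, pages 414–422, 2009.

[9] F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. arXiv:1304.2994, 2013.

[10] Y. Pu, D. Lian, and E. Chen. Beyond surrogates: A quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.

[11] N. Vaits, E. Moroshko, and K. Crammer. Second-order non-stationary online learning for regression. arXiv:1303.0140, 2013.

[12] J. Wang, J. Wan, Y. Zhang, and S. C. H. Hoi. SOLAR: Scalable online learning algorithms for ranking. In *ACL-IJCNLP*, pages 1692–1701, 2015.

[13] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.
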